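# Bootstrapping the approximation error of neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The approximation error of a neural network is usually regarded as bias, which resampling cannot see. We show that for trained networks it can be variance instead. We consider global least squares fits, with weight decay, of networks with $H$ absolute value units. The $N$ inputs are uniform on the $d$-dimensional sphere, the noise is Gaussian, and the regression function is a smooth positive mixture of units. If $d\le3$ and $H\ge N^\gamma$ with $\gamma>d/(d+7)$, the squared bias is smaller than the variance by a power of $N$. This includes widths at which the error is dictated by the small size of the network. For $d\ge4$ the same holds if $\gamma>d/(2d+3)$. For $d\le3$ and polynomial widths below the optimal order, we deduce that the variance of a subsample bootstrap estimates the actual squared error consistently, without a pilot estimate. For ReLU networks on an interval and smooth, uniformly convex regression functions, we show that the error changes from bias to variance exactly at width $N^{1/8}$.

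## 1 Introduction

A network with finitely many hidden units hardly ever represents a regression function $m$ exactly. If its size is fixed and the best approximating network is unique, training converges to that network (White, 1989), and the remaining distance to $m$ is a systematic error. The same picture underlies the theory of growing networks, where approximation error is identified with bias and estimation error with variance (Geman et al., 1992, Barron, 1994). For $H$ rectifier units, $d$-dimensional inputs and $N$ observations, the usual bounds for the two squared errors are $H^{-(d+3)/d}$ and $H/N$, up to logarithms (Bach, 2017, Siegel and Xu, 2024, Yang and Zhou, 2024). They balance at $H=N^{d/(2d+3)}$, which we call the optimal width.

Franke and Neumann (2000) proved that the bootstrap reproduces the fluctuations of a misspecified network of fixed size around the best network. The quantities they want to compute, however, are mean-squared errors and confidence intervals for $m$ itself, and a separate nonparametric pilot estimate has to supply the gap between $m$ and the best network. For splines with fixed knots this gap is indeed a bias (Zhou et al., 1998). For free knots, rates of convergence are known (Stone and Huang, 2002). Limit theory for growing networks mostly concerns smooth functionals of the fit (Chen and White, 1999) or untrained hidden layers (Ballarin et al., 2026).

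In this paper we show that the identification of approximation error with bias breaks down well before the optimal width. In a model with uniform inputs on a sphere of dimension $d\le3$, Gaussian noise and a smooth positive target, the globally trained network is asymptotically unbiased once $H$ exceeds $N^{d/(d+7)}$ by a power of $N$. Every single network of that width stays far from $m$, but the training sample decides at random where it errs. The approximation error can therefore be measured by resampling alone. It is familiar that such errors average out under artificial randomization, as for shifted histograms (Scott, 1985) or random features (Adlam and Pennington, 2020). Here the weights are optimized, and the only randomness is that of the data. We know of no earlier result of this kind for networks.

The mechanism comes from statistical physics. Weak disorder destroys the long-range order of an elastic lattice, or of a spin system with continuous symmetry, below dimension four (Larkin, 1970, Imry and Ma, 1975). For spin systems this was proved by Aizenman and Wehr (1990) and quantified by Dario et al. (2021). We borrow their idea of playing the second-order cost of a deformation against Gaussian fluctuations. A regression problem has no exact symmetry, and our task is to find a substitute and to control the part of the error which it does not affect.

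Chapter 2 contains the result on the bias, and chapter 3 the bootstrap procedure. In chapter 4 we treat inputs from an interval, with a general smooth density and input-dependent noise, and show that the exponent $1/8$ is exact there. All proofs are given in chapter 5.

## 2 The bias of a trained network

Let $\mathbb S$ be the unit sphere of $\mathbb R^{d+1}$, $d\ge1$, with uniform distribution $dw$ and $L^2$-norm $\|\cdot\|$. We use the activation function $|u|=u_++(-u)_+$, that is, ReLU units in mirror pairs. A network $\sum_{i=1}^Hv_i|w_i'x|$ with $w_i\in\mathbb S$ can be written as

$$f_\mu(x)=\int|w'x|\,d\mu(w),$$

where $\mu$ belongs to the set $\mathcal M_H$ of signed measures with at most $H$ atoms. The total variation $|\mu|=\sum|v_i|$ is the usual weight decay penalty, minimized over rescalings of the units. Given data $Y_t=m(X_t)+\varepsilon_t$, $t=1,\dots,N$, let $\hat\mu$ be any measurable global minimizer over $\mathcal M_H$ of

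$$\hat D(\mu)=\frac1N\sum_{t=1}^N(Y_t-f_\mu(X_t))^2+\kappa|\mu|,$$

and let $\hat f=f_{\hat\mu}$. We make the following assumptions.

(A1) The $X_t$ are uniform on $\mathbb S$, the $\varepsilon_t$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and all these variables are independent.

(A2) $m(x)=\int|w'x|\,\alpha(w)\,dw$ with an even, infinitely differentiable, strictly positive function $\alpha$.

Every even $C^\infty$ function satisfies (A2) after a sufficiently large constant has been added to it. We put

$$s=\frac{d+3}2,\qquad n=\min\{H,\,N^{d/(2d+3)}\},\qquad\delta=n^{-s/d},$$

so that $n/N\le\delta^2$.

(A3) $H\ge N^\gamma$ for some $\gamma>0$, and $\max\{\delta^2,(n/N)\log N\}\le\kappa\le\delta^2\log^2N$.

The choice $\kappa=\delta^2\log N$ is always admissible, and there is no upper bound on $H$. We write $A\lesssim B$ if $A\le B(\log N)^C$ for a constant $C$ and all large $N$. An event holds *with high probability* (w.h.p.) if its complement has probability $O(N^{-k})$ for every $k$.

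**Theorem 1:** *Suppose that (A1) - (A3) hold.*

*a) There is $c>0$ such that $\|f_\mu-m\|\ge cH^{-s/d}$ for all $\mu\in\mathcal M_H$. Moreover, $\delta^2\lesssim\mathcal E\|\hat f-m\|^2\lesssim\delta^2$.*

*b) The bias satisfies*

$$\|\mathcal E\hat f-m\|^2\lesssim\delta^2\min\left\{\Big(\frac{N^d}{n^{d+7}}\Big)^{1/(2d+4)},\ \ n^{-1/(d+2)}+\frac nH\right\}.$$

*c) Suppose that $d\le3$ and $\gamma>d/(d+7)$, or that $d\ge4$ and $\gamma>d/(2d+3)$. Then, for some $\eta>0$ and all large $N$,*

$$\|\mathcal E\hat f-m\|^2\le N^{-\eta}\,\mathcal E\|\hat f-\mathcal E\hat f\|^2.$$

The main case is $d\le3$ with $H$ between $N^{d/(d+7)}$ and $N^{d/(2d+3)}$. There, by a), the error of $\hat f$ agrees up to logarithms with the smallest error any network of width $H$ can have. By c), it is nevertheless variance. At the optimal width, the ratio of squared bias to variance is $\lesssim H^{-1/2}$, $H^{-1/4}$ and $H^{-1/10}$ for $d=1,2,3$. The second bound in b) concerns wide networks. It is easier, as training is then nearly a convex problem.

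**Remark.** The exponent has a simple heuristic explanation. Moving all units by their typical distance $\theta=H^{-1/d}$, and adjusting the output weights, shifts the pattern of errors by one period. This costs about $N\delta^2\theta^2$ in the sum of squares, whereas the noise term changes by about $\sqrt N\delta$. The noise wins if $H\gg N^{d/(d+7)}$, and this happens below the optimal width precisely if $d<4$.

**Remark.** We do not claim that the exponents in c) are the smallest possible on the sphere. The theorem also says nothing about local minima found by gradient methods.

## 3 A bootstrap procedure for the approximation error

Let $d\le3$, and consider a network which is too small for the data:

$$N^{\gamma_0}\le H\le N^{\gamma_1},\qquad0<\gamma_0\le\gamma_1<\frac d{2d+3}.\tag1$$

Then $\delta=H^{-s/d}$. We do not require $H$ to exceed the threshold of Theorem 1, because we can cross that threshold by reducing the sample size. Choose

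$$M=\lceil H^\nu\rceil,\qquad\frac{2d+3}d<\nu<\min\Big\{\frac{d+7}d,\frac1{\gamma_1}\Big\}.\tag2$$

We draw $M$ observations without replacement from the training set, as in Politis and Romano (1994). On them we train a network $f^*$ with the same $H$ and $\kappa$. With $\mathcal E^*$ denoting expectation over the draw, put

$$\bar f^*=\mathcal E^*f^*,\qquad\mathrm{var}^*=\mathcal E^*\|f^*-\bar f^*\|^2.$$

The function $\bar f^*$ is the subagged estimate of Bühlmann and Yu (2002). Contrary to the usual practice of subsampling, $\mathrm{var}^*$ is not rescaled.

**Theorem 2:** *Suppose that $d\le3$ and that (A1), (A2), (1) and (2) hold. Let $\kappa$ be drawn once, independently of the data, from the uniform distribution on $[\delta^2,2\delta^2]$. Then, for some $\eta>0$,*

$$\frac{\mathrm{var}^*}{\|\hat f-m\|^2}=1+O_P(N^{-\eta}),\qquad\mathcal E\|\bar f^*-m\|^2=O(N^{-\eta})\inf_{\mu\in\mathcal M_H}\|f_\mu-m\|^2.$$

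Thus the disagreement among the bootstrap networks measures the distance of the misspecified network from the truth. Their mean is closer to $m$, by a power of $N$, than any single network of the same width.

**Remark.** The random choice of $\kappa$ only serves to avoid exceptional values. For every fixed $\kappa\in[\delta^2,2\delta^2]$, the proof gives the same result with the observable term $\kappa(\mathcal E^*|\mu^*|-|\hat\mu|)$ added to $\mathrm{var}^*$, where $f^*=f_{\mu^*}$.

## 4 The critical width for inputs from an interval

On an interval we need neither a uniform design, nor Gaussian noise, nor weight decay. We consider the networks

$$f(x)=v_0+v_0'x+\sum_{i=1}^Hv_i(w_{0i}+w_{1i}x)_+,\qquad0\le x\le1,$$

with unrestricted real weights. These are the continuous piecewise linear functions with at most $H$ knots. Let $\hat f$ be any measurable choice whose sum of squares is within 1 of the infimum. Now $\|\cdot\|$ is the norm of $L^2[0,1]$.

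(A4) The pairs $(X_t,\varepsilon_t)$ are i.i.d., and:

(i) $X_t$ has a positive density $p\in C^2[0,1]$, and $m\in C^4[0,1]$ with $m''>0$.

(ii) $\mathcal E\{\varepsilon_t|X_t\}=0$, and $\sigma^2(x)=\mathcal E\{\varepsilon_t^2|X_t=x\}$ is positive and continuously differentiable.

(iii) $\mathcal E\{\exp(c\varepsilon_t^2)|X_t\}\le2$ for some $c>0$.

**Theorem 3:** *Suppose that (A4) holds, $H\to\infty$ and $H=o((N/\log N)^{1/5})$. There is a constant $C$ such that the event $\Omega=\{\sup|\hat f-m|\le CH^{-2}\}$ has probability tending to 1, and*

$$\frac{\|\mathcal E\{\hat f\,|\,\Omega\}-m\|^2}{\mathcal E\{\|\hat f-m\|^2\,|\,\Omega\}}\longrightarrow\begin{cases}1&\text{if }H/N^{1/8}\to0,\\[2pt]0&\text{if }H/N^{1/8}\to\infty.\end{cases}$$

We condition on $\Omega$ because an unrestricted network may take arbitrarily large values on rare samples. Below $N^{1/8}$ the classical picture is correct and the error is all bias. Above $N^{1/8}$ it is all variance.

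## 5 Proofs

The letters $c,C$ denote positive constants which may change from line to line. The first lemma says that all approximate maximizers of a Gaussian process have nearly the same mean, however far apart they are.

**Lemma 1:** *Let $W$ be an isonormal Gaussian process on a separable Hilbert space. Let $Z(g)=W(u(g))-V(g)$, $g\in\mathcal G$, be a separable process with nonrandom $u,V$, with $\|u(g)\|\le\varrho$, and with integrable supremum $S$. There is a vector $\bar u$, depending only on $u$ and $V$, such that every random element $\tilde g$ of $\mathcal G$ satisfies*

$$\|\mathcal Eu(\tilde g)-\bar u\|^2\le4\varrho\,\mathcal E\{S-Z(\tilde g)\}.$$

**Proof:** By the Gaussian Poincaré inequality, $\operatorname{var}S\le\varrho^2$. Define $\bar u$ by $\langle\bar u,y\rangle=\mathcal E\{SW(y)\}$, so that $\|\bar u\|\le\varrho$. Put $\eta=\mathcal E\{S-Z(\tilde g)\}$. The assertion is trivial if $\eta>\varrho$.

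For $\|y\|\le1$, the variable $e^{W(y)-\|y\|^2/2}-1-W(y)$ has mean 0 and variance at most $\|y\|^4$. The Cameron-Martin formula therefore gives

$$\begin{aligned}\mathcal ES-\eta+\langle\mathcal Eu(\tilde g),y\rangle&\le\mathcal E\sup_g\{Z(g)+\langle u(g),y\rangle\}\\&=\mathcal E\{Se^{W(y)-\|y\|^2/2}\}\le\mathcal ES+\langle\bar u,y\rangle+\varrho\|y\|^2.\end{aligned}$$

Take $y$ in the direction of $\mathcal Eu(\tilde g)-\bar u$, with $\|y\|^2=\eta/\varrho$ (or $y\to0$ if $\eta=0$). ■

We now prepare the proof of Theorem 1. We take $\sigma=1$, which affects only constants. Let $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ refer to the empirical distribution, and put

$$r_\mu=f_\mu-m,\qquad\hat r=r_{\hat\mu},\qquad\zeta=\sqrt{n/N},\qquad\omega=\delta^{2/(d+2)},\qquad\bar H=\min\{H,N\}.$$

Then $\hat D(\mu)=\|r_\mu-\varepsilon\|_N^2+\kappa|\mu|$ and $\zeta\le\delta\le\omega$. Let $\mathcal P_K$ be the space of even spherical polynomials of degree at most $K$, whose dimension is of order $K^d$. Let $\Pi_K$ be the $L^2$-projection onto it. We use three known facts.

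*Cosine transform.* The map $\nu\mapsto f_\nu$ annihilates odd spherical harmonics and multiplies those of even degree $j$ by a number whose modulus is of exact order $(1+j)^{-s}$ (Bach, 2017, Appendix D). So $\|f_\nu\|$ is equivalent to the Sobolev norm of order $-s$ of the even part of $\nu$. In particular,

$$\|f_{k\nu}\|\le C\|k\|_{C^{\lceil s\rceil}}\|f_\nu\|\quad\text{for even smooth functions }k,\tag3$$

$$\text{every }q\in\mathcal P_K\text{ equals }f_\nu\text{ for some }\nu\text{ with }|\nu|\le CK^s\|q\|.\tag4$$

*Uniform approximation.* For every finite signed measure $\nu$ and every $k$ there is $\mu\in\mathcal M_k$ with

$$|\mu|\le|\nu|,\qquad\sup|f_\mu-f_\nu|\le C|\nu|k^{-s/d}.\tag5$$

This is the theorem of Siegel (2023) on zonoids, applied to the positive and negative parts of $\nu$.

*Jackson's inequality.* Let $R_\theta$ denote the rotation by the angle $\theta$ in a coordinate plane. For even $b$,

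$$\|b-\Pi_Kb\|\le C\sup\|b\circ R_\theta-b\|,\tag6$$

where the supremum is over all coordinate planes and $|\theta|\le1/K$ (Dai and Xu, 2013, chapter 4).

The next lemma removes units without changing the network on average. It uses a device of Bourgain and Lindenstrauss (1988). We write $\mathcal E'$ for expectation over an auxiliary randomization.

**Lemma 2:** *W.h.p., the inputs are such that the following holds.*

*a) For every finitely supported $\nu$ and every $k$, there is a random $\tilde\nu$ with at most $3(d+2)k$ atoms, $\mathcal E'\tilde\nu=\nu$, $|\tilde\nu|\le|\nu|$ and*
$$\mathcal E'\|f_{\tilde\nu}-f_\nu\|_N^2\lesssim|\nu|^2\min\{k,N\}^{-2s/d}.$$

*b) For every $\mu\in\mathcal M_H$ and $j\le H/(8d+24)$, there is a random $\tilde\mu\in\mathcal M_{H-j}$ with $\mathcal E'\tilde\mu=\mu$, $|\tilde\mu|\le|\mu|$ and*
$$\mathcal E'\|f_{\tilde\mu}-f_\mu\|_N^2\lesssim|\mu|^2j\bar H^{-2-3/d}.$$

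**Proof:** Bands form a VC class, so w.h.p. every band $\{x:|w'x|\le\varrho\}$ contains a fraction $\lesssim\varrho+1/N$ of the inputs.

Consider a measure of one sign, with mass $a$ and finite support of diameter at most $\varrho$. The measures on this support with the same sign, mass and barycentre form a polytope whose vertices have at most $d+2$ atoms. Replace the measure by a random vertex whose mean is the given measure. The network value at $x$ changes only if $w'x$ changes sign on the support. In that case $|w'x|\le\varrho$ there, and the change is at most $a\varrho$. So this move causes a centered error of squared empirical norm $\lesssim a^2\varrho^2(\varrho+1/N)$. For independent moves, the expected squared norms add up.

For a), divide $\mathbb S$ into $k$ cells of diameter at most $Ck^{-1/d}$. Split $\nu$ into at most $3k$ parts, each of one sign, within one cell, and of mass at most $|\nu|/k$. Apply the move to every part.

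For b), we may suppose that $\mu$ has more than $H/2$ atoms. At least $H/4$ of them have mass at most $4|\mu|/H$. Use at most $H/(16d+48)$ cells of diameter at most $CH^{-1/d}$. The light atoms then yield at least $H/(8d+24)$ disjoint groups of $d+3$ atoms with a common sign and cell. Apply the move to $j$ of these groups. ■

For a nonrandom $f_0$ whose supremum and Lipschitz constant are at most $C$, put

$$\mathcal B(f_0)=\{f_\mu-tf_0:\ \mu\in\mathcal M_H,\ |\mu|\le1,\ 0\le t\le1\}.$$

**Lemma 3:** *Let $L$ be a power of $\log N$, and let $K^d\le n$. W.h.p., all $f\in\mathcal B(f_0)$ satisfy*

$$|\langle\varepsilon,f\rangle_N|\le C\zeta\sqrt{\log N}\,(\|f\|_N+\zeta),\tag7$$

*and all $f\in\mathcal B(f_0)$ with $\|f\|\le L\delta$ and all $q\in\mathcal P_K$ satisfy*

$$\big|\|f\|_N^2-\|f\|^2\big|\lesssim\omega\delta^2,\tag8$$

$$|\langle f,q\rangle_N-\langle f,q\rangle|\lesssim\omega\delta\|q\|,\qquad\tfrac12\|q\|\le\|q\|_N\le2\|q\|.\tag9$$

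*The constants and probability bounds are uniform in $f_0$.*

**Proof:** By (5) and discretization of the weights, the sup-norm entropy of $\mathcal B(f_0)$ at radius $\eta\le1$ is at most

$$C\min\{H,\eta^{-d/s}\}\log(2/\eta)\le Cn(1+\zeta/\eta)^{d/s}\log(2/\eta).$$

As $d/s<2$, the entropy integral up to $y$ is at most $C\sqrt{n\log N}(y+\zeta)$. Dudley's bound and Gaussian concentration on the sets $\{\|f\|_N\le2^i\zeta\}$ give (7).

Next, consider a class of functions with $L^2$-norms at most $y$, sup-norms at most $B$, and bracketing integral $\lesssim\sqrt n\,y$. Its empirical means deviate from their expectations by $\lesssim\zeta y+\zeta^2B$, uniformly and w.h.p. This follows from Lemma 3.4.2 of van der Vaart and Wellner (1996) and Talagrand's inequality.

The Lipschitz property and $\|f\|\le L\delta$ imply $\sup|f|\lesssim\omega$. For the class of the $f^2$ we can thus take $y=\omega\delta$ and $B=\omega^2$, up to logarithms, which gives (8). The squares of an orthonormal basis of $\mathcal P_K$ sum to its dimension, so $\sup|q|\le C\sqrt n\|q\|$. For the class of the $fq$ with $\|q\|\le1$ we can take $y=\omega$ and $B=\omega\sqrt n$. Since $\zeta\sqrt n\le1$, this gives the first part of (9). The second part is the matrix Chernoff inequality. ■

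**Proof of Theorem 1:**

(i) *Upper bound for the error.* Applying (7) to $r_\mu/(1+|\mu|)$ and using (A3), we get w.h.p., for all $\mu\in\mathcal M_H$,

$$2|\langle\varepsilon,r_\mu\rangle_N|\le\tfrac12\|r_\mu\|_N^2+\tfrac12\kappa|\mu|+C\kappa.$$

By (5) there is $\mu_0\in\mathcal M_H$ with $|\mu_0|\le C$ and $\sup|r_{\mu_0}|\le C\delta$. So $\hat D(\hat\mu)\le\hat D(\mu_0)$ implies $\|\hat r\|_N^2+\kappa|\hat\mu|\le C\kappa$.

The class $\mathcal B(m)$ is star-shaped. Hence, by (8), a member with $\|f\|>L\delta$ has $\|f\|_N>L\delta/2$. Taking $L=\log^2N$, we obtain w.h.p.

$$|\hat\mu|\le C,\qquad\|\hat r\|\le C\delta\log^2N.\tag{10}$$

We always have $\kappa|\hat\mu|\le N^{-1}\sum Y_t^2$ and $\kappa\ge1/N$. Exceptional events therefore contribute $O(N^{-k})$, for every $k$, to all expectations below, and we omit these terms. In particular, $\mathcal E\|\hat r\|^2\lesssim\delta^2$.

(ii) *Low frequencies.* Let $q$ and $q_\varepsilon$ be the $\|\cdot\|_N$-projections of $\hat r-\varepsilon$ and of $\varepsilon$ onto $\mathcal P_K$. By (4) and (9), $q=f_\nu$ with $|\nu|\le CK^s\|q\|_N$. Only the values at the inputs matter for $\hat D$, so by Carathéodory's theorem we may take $\nu$ finitely supported.

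Apply Lemma 2a) to $\nu$ with $k=\lceil K^d(\log N)^{C_1}\rceil$, where $C_1$ is so large that the expected squared error is at most $\frac12\|q\|_N^2$. Independently, apply Lemma 2b) to $\hat\mu$ with $j=3(d+2)k$. This is possible if $K^d\le n/(\log N)^{C_1+1}$. Then $\tilde\mu-\tilde\nu\in\mathcal M_H$, and therefore

$$0\le\mathcal E'\hat D(\tilde\mu-\tilde\nu)-\hat D(\hat\mu)\le-\tfrac12\|q\|_N^2+(\log N)^CK^d\bar H^{-2-3/d}+C\kappa K^s\|q\|_N.$$

As $n^{-2-3/d}=\delta^2/n$ and $\delta^2K^{2s}=(K^d/n)^{1+3/d}$, we get

$$\|q\|_N^2\lesssim\delta^2\,\frac{K^d}n\left\{\Big(\frac n{\bar H}\Big)^{2+3/d}+\Big(\frac{K^d}n\Big)^{3/d}\right\}.\tag{11}$$

Given the inputs, $N\|q_\varepsilon\|_N^2$ is chi-squared with $\dim\mathcal P_K$ degrees of freedom. So $\|q_\varepsilon\|_N^2\lesssim K^d/N\le\delta^2K^d/n$ w.h.p. By (9) and (10),

$$|\langle\hat r,v\rangle-\langle q+q_\varepsilon,v\rangle_N|\lesssim\omega\delta\|v\|\quad\text{for all }v\in\mathcal P_K.\tag{12}$$

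Consequently the bias $b=\mathcal E\hat r$ satisfies

$$\|\Pi_Kb\|^2\le\mathcal E\|\Pi_K\hat r\|^2\lesssim\delta^2(K^d/n+\omega^2).\tag{13}$$

For larger $K$, (13) follows directly from (i).

(iii) *Lower bounds.* Take $2H$ disjoint antipodal pairs of caps of radius $cH^{-1/d}$. For $\mu\in\mathcal M_H$, at least $H$ pairs contain no atom. Placing smooth bumps of height 1 on them gives an even function $\varphi\ge0$ with $\int\varphi\,dw\ge c$, $\int\varphi\,d\mu=0$, and Sobolev norm of order $s$ at most $CH^{s/d}$. As $\alpha$ is positive,

$$c\le\int\varphi\,(\alpha\,dw-d\mu)\le CH^{s/d}\|r_\mu\|.$$

This is the first claim of a). It gives $\delta\lesssim\|\hat r\|$ whenever $H\le n(\log N)^A$ for a fixed $A$.

If $H>n(\log N)^A$, then $\delta^2=n/N$. Take $K^d$ of order $n/(\log N)^A$. If $A$ is large enough, (11) gives $\|q\|_N^2=o(K^d/N)$, whereas $\|q_\varepsilon\|_N^2\ge cK^d/N$ w.h.p. Now (12) with $v=q_\varepsilon$ yields $\|\hat r\|^2\ge cK^d/N$. This completes the proof of a).

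(iv) *Moving the units.* Fix a coordinate plane and $0<|\theta|\le1$, and put $k_\theta=(\alpha\circ R_\theta)/\alpha-1$. Define $T_\theta\mu\in\mathcal M_H$ by replacing each $(v_i,w_i)$ by $((1+k_\theta(w_i))v_i,\,R_\theta w_i)$. Since $m\circ R_\theta=f_{(1+k_\theta)\alpha}$, we have

$$r_{T_\theta\hat\mu}\circ R_\theta=\hat r+e_\theta,\qquad e_\theta=f_{k_\theta(\hat\mu-\alpha)}.\tag{14}$$

The sample $(R_\theta X_t,\ m(R_\theta X_t)+\varepsilon_t)$, $t=1,\dots,N$, has the same distribution as the original one. Let $\hat D_\theta$, $\hat\mu_\theta$ and $\|\cdot\|_\theta$ be its criterion, estimate and empirical norm. With $e=e_\theta+e_{-\theta}$, (14) gives

$$\begin{aligned}&\hat D_\theta(T_\theta\hat\mu)+\hat D_{-\theta}(T_{-\theta}\hat\mu)-2\hat D(\hat\mu)\\&\qquad=\|e_\theta\|_N^2+\|e_{-\theta}\|_N^2+2\langle\hat r-\varepsilon,e\rangle_N+\kappa\sum_i|\hat v_i|(k_\theta+k_{-\theta})(\hat w_i).\end{aligned}\tag{15}$$

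The functions $k_{\pm\theta}/\theta$ and $(k_\theta+k_{-\theta})/\theta^2$ are even and bounded in every $C^j$. By (3) and (10), the functions $e_{\pm\theta}/\theta$ and $e/\theta^2$ have $L^2$-norm $\lesssim\delta$, and each lies in a constant multiple of a class $\mathcal B(f_0)$. By (7) and (8), the right-hand side of (15) is thus $\lesssim\theta^2\delta^2$ w.h.p.

Put $\Delta_\theta=\hat D_\theta(T_\theta\hat\mu)-\hat D_\theta(\hat\mu_\theta)\ge0$. As $\mathcal E\hat D_{\pm\theta}(\hat\mu_{\pm\theta})=\mathcal E\hat D(\hat\mu)$, the left-hand side of (15) has expectation $\mathcal E\Delta_\theta+\mathcal E\Delta_{-\theta}$. Both terms are nonnegative, so

$$\mathcal E\Delta_\theta\lesssim\theta^2\delta^2.\tag{16}$$

(v) *Comparing means.* Let $r_1=r_{T_\theta\hat\mu}$, $r_2=r_{\hat\mu_\theta}$ and

$$\Gamma=\mathcal E\,\big\|\mathcal E\{r_1-r_2\,|\,X_1,\dots,X_N\}\big\|_\theta^2.$$

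We bound $\Gamma$ in two ways. Let $\mathcal G$ be the set of $\mu\in\mathcal M_H$ which satisfy the bounds (10) with a sufficiently large constant. It contains $T_\theta\hat\mu$ and $\hat\mu_\theta$ w.h.p., and we replace them by $\mu_0$ when it does not.

Given the inputs, $\frac N2(\|\varepsilon\|_N^2-\hat D_\theta(\mu))$ is a process as in Lemma 1, with $u(\mu)=(r_\mu(R_\theta X_t))_t\in\mathbb R^N$. By (8), w.h.p. the inputs are such that $\varrho\lesssim\sqrt N\delta$. Applying the lemma to both random elements and using (16), we get

$$\Gamma\lesssim N^{-1}\cdot\sqrt N\delta\cdot N\theta^2\delta^2=\sqrt N\delta^3\theta^2.\tag{17}$$

For the second bound, let $\bar\mu=(T_\theta\hat\mu+\hat\mu_\theta)/2$. By convexity,

$$\hat D_\theta(\bar\mu)\le\hat D_\theta(\hat\mu_\theta)+\tfrac12\Delta_\theta-\tfrac14\|r_1-r_2\|_\theta^2.$$

Lemma 2a) reduces $\bar\mu$ to at most $H$ atoms, and so $\hat D_\theta(\hat\mu_\theta)-\hat D_\theta(\bar\mu)\lesssim\bar H^{-2s/d}$. Hence

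$$\Gamma\lesssim\theta^2\delta^2+\bar H^{-2s/d}\le\delta^2(\theta^2+n/\bar H).\tag{18}$$

The nonrandom function $v=\mathcal E(r_1-r_2)$ has a bounded Lipschitz constant, and $\|v\|\lesssim\delta$. We apply (8) to $r_1\pm v$ and $r_2\pm v$ for the rotated sample, and then the Cauchy-Schwarz inequality:

$$\|v\|^2=\mathcal E\langle r_1-r_2,v\rangle\le\mathcal E\langle r_1-r_2,v\rangle_\theta+(\log N)^C\omega\delta^2\le\sqrt\Gamma\,\|v\|+(\log N)^C\omega\delta^2.$$

Since $\mathcal Er_2=b$, (14) gives $b\circ R_\theta-b=\mathcal Ee_\theta-v\circ R_\theta$. Therefore, uniformly in $\theta$,

$$\|b\circ R_\theta-b\|^2\lesssim\Gamma+\delta^2(\theta^2+\omega).\tag{19}$$

(vi) *Conclusion.* We combine (6), (13) and (17) - (19), noting that $\sqrt N\delta\ge1$. For every $K$,

$$\|b\|^2\lesssim\delta^2\left[\frac{K^d}n+\omega+\min\Big\{\frac{\sqrt N\delta}{K^2},\ \frac1{K^2}+\frac n{\bar H}\Big\}\right].$$

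Taking $K^{d+2}$ of order $n\sqrt N\delta$ gives the first bound in b). Here $\omega=n^{-(d+3)/(d(d+2))}$ is absorbed because $N^d/n^{d+7}\ge n^{d-4}$. Taking $K^{d+2}$ of order $n$ gives the second bound, because $\omega$ and $n/N$ are at most $n^{-1/(d+2)}$. Under the conditions of c), the minimum in b) is bounded by a negative power of $N$, so c) follows from a) and b). ■

**Proof of Theorem 2:**

(i) We first fix $\kappa=u\delta^2$. All bounds are uniform in $u\in[1,2]$. By (1) and (2), (A3) holds for both sample sizes $N$ and $M$, with $n=H$. Unconditionally, $f^*$ is trained on an i.i.d. sample of size $M$, to which Theorem 1c) applies because $\nu<(d+7)/d$.

The function $\bar f^*$ is a U-statistic of order $M$. By the variance inequality of Hoeffding (1948),

$$\mathcal E\|\bar f^*-m\|^2\le\|\mathcal Ef^*-m\|^2+\frac MN\,\mathcal E\|f^*-\mathcal Ef^*\|^2=O(N^{-\eta}\delta^2).$$

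Together with Theorem 1a), this proves the second assertion. It also shows that

$$\mathrm{var}^*=\mathcal E^*\|f^*-m\|^2+O_P(N^{-\eta}\delta^2).\tag{20}$$

(ii) Put $a(u)=\min_{\mu\in\mathcal M_H}\{\delta^{-2}\|r_\mu\|^2+u|\mu|\}$. This function is concave, nonnegative and bounded on $(0,3]$, hence Lipschitz on $[\frac12,\frac52]$, uniformly in $N$. Its minimizers satisfy (10). For both sample sizes, $\zeta/\delta$ and $\omega$ are bounded by negative powers of $N$. So (7), (8) and (10) give w.h.p., for some $\eta>0$,

$$a(u)\le\delta^{-2}\|r_\mu\|^2+u|\mu|\le a(u)+N^{-2\eta}\quad\text{for }\mu=\hat\mu\text{ and }\mu=\mu^*.\tag{21}$$

As $\|\hat r\|^2\ge c\delta^2$, (20) and (21) prove the remark after the theorem.

(iii) Let $t=N^{-\eta}$. By (21), $a(u\pm t)\le a(u)+t^2\pm t|\mu|$. Hence $|\hat\mu|$ and $|\mu^*|$ lie in a common interval of length

$$t^{-1}\{2a(u)-a(u+t)-a(u-t)\}+2t.$$

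The integral of this length over $u\in[1,2]$ is $O(t)$. For random $\kappa$, (21) therefore gives $\mathcal E\big|\|f^*-m\|^2-\|\hat r\|^2\big|=O(t\delta^2)$. With (20), the first assertion follows. ■

**Proof of Theorem 3:**

Put $h=1/(H+1)$ and $\lambda=Nh^5$, so that $\log N=o(\lambda)$. Let

$$A=\int_0^1(p\,m''^2)^{1/5},\qquad\rho=\frac{(p\,m''^2)^{1/5}}A,\qquad c_*=\frac{A^5}{720},\qquad a=-\frac{m''}{2\rho^2}.$$

The function $\rho$ is the classical optimal knot density (Barrow and Smith, 1978). Let $B$ be the 1-periodic function with $B(y)=y^2-y+\frac16$ on $[0,1]$.

For a network $f$, put $r=f-m$, $g=r/h^2$ and $Q(r)=\sum_t\{r(X_t)^2-2\varepsilon_tr(X_t)\}$. Thus $Q(\hat r)\le\inf Q+1$. List the knots as $0=t_0<\dots<t_{H+1}=1$, adding dummy knots if necessary. Let $\phi$ be piecewise linear with $\phi(t_j)=j$. For the piece $I_j=[t_{j-1},t_j]$ put $z_j=h^{-1}\int_{I_j}\rho$, so that $h\sum z_j=1$.

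On each piece write $g=g^0+g^1$. Here $h^2g^0$ is the error of the best affine approximation to $m$ in $L^2(p)$ on that piece, and $g^1$ is affine. On a piece of length $O(h)$, Taylor expansion gives

$$g^0=z_j^2\,aB(\phi)+O(h)\tag{22}$$

in supremum norm and in total variation (TV).

We use three facts on the data. First, uniformly over functions $\varphi$,

$$\frac1N\sum\varphi(X_t)-\int\varphi p=O_P(N^{-1/2})\,(\sup|\varphi|+\mathrm{TV}(\varphi)).\tag{23}$$

Second, with probability tending to 1, whenever $f$ has $k$ affine pieces on an interval $I$,

$$\Big|\sum_{X_t\in I}\varepsilon_tr(X_t)\Big|^2\le Ck\log N\sum_{X_t\in I}r(X_t)^2.\tag{24}$$

This follows from a sub-Gaussian union bound over all blocks of consecutive inputs and an orthonormal basis of the span of $1,x,m$ on each block.

Third, put $\varsigma=\sigma\sqrt p$. On a suitable probability space there is a Brownian motion $W$ with

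$$\sup_x\Big|N^{-1/2}\sum_{X_t\le x}\varepsilon_t-\int_0^x\varsigma\,dW\Big|=O_P(N^{-1/4}\sqrt{\log N})=o_P(h).\tag{25}$$

To see this, apply the Skorokhod embedding conditionally on the ordered inputs. By Kolmogorov's inequality and (23), the embedding times differ from $\int_0^x\varsigma^2$ by $O_P(N^{-1/2})$ uniformly. Lévy's modulus of continuity then gives (25).

(i) *Most pieces are regular.* The network with $z_j=1$ and $g(t_j)=a(t_j)/6$ has $g=aB(\phi)+o(1)$. As $\int_0^1B^2=1/180$, it satisfies $\int g^2p\to c_*$. Comparing $\hat f$ with it, we get from (23) and (24)

$$\sum\hat r(X_t)^2\le Nh^4(c_*+o_P(1)).$$

Fix a small $\eta>0$. Cut every piece of $\hat f$ longer than $h/\eta$ into equal parts of length between $h/(2\eta)$ and $h/\eta$, adding at most $\eta/h$ pieces in all. On a resulting piece $I$ of length at least $\eta h$, the function $\hat g$ is a quadratic polynomial up to $o(1)$. So (22) and (23) give, uniformly,

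$$\lambda^{-1}\sum_{X_t\in I}\hat r(X_t)^2=c_*z^5+y^2+o_P(1)(1+y^2),\qquad y^2=h^{-1}\int_I(g^1)^2p.$$

For shorter pieces put $y=0$. We have

$$z^5\ge5z-4+(z-1)^2\quad\text{for }z\ge0,\tag{26}$$

and the right-hand side is negative for the short pieces. Summation gives $h\sum\{(z-1)^2+y^2\}\le C\eta+o_P(1)$, with $C$ independent of $\eta$.

A piece with $|z-1|<\frac12$ is neither cut nor short, and $|g^1|\le Cy$ on it. Hence, for some $\eta_N\to0$ and with probability tending to 1, all but $\eta_NH$ pieces of $\hat f$ are *regular*. By this we mean that $|z_j-1|\le\eta_N$ and $|\hat g-aB(\phi)|\le\eta_N$ on $I_j$. The other pieces have total length $O(\eta_N)$.

(ii) *A uniform bound.* The statements of this step hold with probability tending to 1. By (23) and (24), deleting the knot between two regular pieces raises $Q$ by at most $C\lambda$. Inserting a knot at the midpoint of a regular piece, and adding a tent of height $h^2a(t_j)/16$, lowers $Q$ by at least $c\lambda$. The reason is that the unit tent $T$ on $[0,1]$ has $\int BT=-1/48$ and $\int T^2=1/3$.

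Let $f$ be continuous and piecewise linear, with $H+k$ knots, $k\le4$, and equal to $\hat f$ outside an interval of length $h$. Deleting or inserting knots elsewhere, we obtain

$$Q(\hat r)\le Q(r)+1+C\lambda k_+-c\lambda k_-.\tag{27}$$

Fix $x$, and suppose that $J=(x-h/2,x+h/2)\cap(0,1)$ contains $k$ knots. With four knots, forming two steep ramps between neighbouring inputs, we can replace $\hat f$ by a chord of $m$ at all inputs in $J$. Then (24) and (27) give

$$\tfrac12\sum_{X_t\in J}\hat r(X_t)^2-C(k+1)\log N\le C\lambda-c\lambda k.$$

So $k\le k_0$ for a constant $k_0$, and $\sum_{X_t\in J}\hat r(X_t)^2\le C\lambda$.

Let $\eta$ be a small constant. For one of the values $\ell=\eta^ih/2$, $0\le i\le k_0+1$, no knot and no endpoint of $[0,1]$ has its distance from $x$ in $[\eta\ell,\ell)$. On either side of $x$, the points at such distances form an interval which lies outside $[0,1]$ or on which $\hat f$ is an affine function $l_\pm$. The bound on the sum of squares and (23) imply

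$$|l_\pm-m|\le Ch^2\sqrt{h/\ell}\quad\text{within distance }\ell\text{ of }x,\tag{28}$$

with $C$ independent of $\eta$.

Suppose that both $l_-$ and $l_+$ exist and that three or more knots lie within distance $\eta\ell$ of $x$. Joining $l_-$ to $l_+$ by a single steep ramp saves a knot. By (28) and (24), it raises $Q$ by at most $C\eta\lambda+o(\lambda)$. For small $\eta$ this contradicts (27). So there are at most two such knots, and $\hat f$ interpolates linearly between $l_-$ and $l_+$. If only one of $l_\pm$ exists, extending it to the boundary shows in the same way that there is no such knot. In both cases (28) gives $|\hat g(x)|\le C_0$, uniformly in $x$. This proves the assertion on $\Omega$.

(iii) *Gaussian form of the problem.* Let $\mathcal G$ and $\mathcal G'$ be the sets of scaled errors $g$ with $\sup|g|\le C_0$ and $\sup|g|\le C_0+1$. As $m''>0$, their pieces have length $O(h)$, and $\mathrm{TV}(g)\le C/h$. By (23), (25) and integration by parts, uniformly on $\mathcal G'$,

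$$-\frac{Q(r)}{2\sqrt Nh^2}=Z(g)+o_P(1),\qquad Z(g)=\int\varsigma g\,dW-\beta\int g^2p,\qquad\beta=\tfrac12\sqrt Nh^2.\tag{29}$$

The two cases of the theorem are $\beta h^2\to\infty$ and $\beta h^2\to0$.

(iv) *The case $\beta h^2\to0$.* Let $S,S'$ be the suprema of $Z$ over $\mathcal G,\mathcal G'$. By (ii) and (29), $S'-Z(\hat g)$ and $S'-S$ tend to 0 in probability. The variances of $S$ and $S'$ are bounded, so $\mathcal E(S'-S)\to0$. On an event of vanishing probability, replace $\hat g$ by an approximate maximizer over $\mathcal G$. This gives a random element $\tilde g\in\mathcal G$ with

$$P(\tilde g=\hat g)\to1,\qquad\mathcal E\{S'-Z(\tilde g)\}\to0.$$

Fix a smooth $\chi$ with compact support in $(0,1)$, and put $\tau_\theta(x)=x+\theta\chi(x)$ for $|\theta|\le h$. For $g\in\mathcal G$, let $T_\theta g$ be the scaled error of the network with knots $\tau_\theta(t_j)$ and $(T_\theta g)(\tau_\theta(t_j))=g(t_j)$. If the piece $[t,t+\ell]$ is mapped to $[t_\theta,t_\theta+\ell_\theta]$, then $G(\theta,y)=(T_\theta g)(t_\theta+y\ell_\theta)$ equals

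$$(1-y)g(t)+yg(t+\ell)+\frac{\ell_\theta^2}{h^2}\int_0^1(\min\{y,y'\}-yy')\,m''(t_\theta+y'\ell_\theta)\,dy'.$$

Here $t_\theta$ and $\ell_\theta/\ell$ are affine in $\theta$ with bounded slopes. So all partial derivatives of $G$ up to order two are bounded, and $T_\theta g\in\mathcal G'$. The second derivative of $\ell_\theta\int_0^1G^2p(t_\theta+y\ell_\theta)\,dy$ with respect to $\theta$ is $O(\ell)$. Summing over the pieces, we find

$$\int\{(T_hg)^2+(T_{-h}g)^2-2g^2\}\,p=O(h^2).\tag{30}$$

Further, $\tau_\theta(t+y\ell)=t_\theta+\tilde y\ell_\theta$ with $d\tilde y/dy=1+O(h)$. Thus $G(\theta,\tilde y)-G(0,y)$ vanishes at $y=0$ and has derivative $O(h)$. It follows that $(T_\theta g)\circ\tau_\theta-g$ has supremum $O(h)$ and total variation $O(1)$. The same then holds for $e=\sqrt{\tau_\theta'}\,(\varsigma T_\theta g)\circ\tau_\theta-\varsigma g$.

The process $W_\theta(x)=\int_0^{\tau_\theta^{-1}(x)}\sqrt{\tau_\theta'}\,dW$ is a Brownian motion, and

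$$\int\varsigma\,T_\theta g\,dW_\theta-\int\varsigma g\,dW=\int e\,dW.$$

For any polygonal interpolation $\tilde W$ of $W$, the last integral is bounded in modulus by $Ch\,\mathrm{TV}(\tilde W)+C\sup|W-\tilde W|$. So its supremum over $\mathcal G$ tends to 0 in mean.

Let $Z_\theta$ be defined like $Z$, with $W_\theta$ in place of $W$. By (30),

$$\mathcal EZ_h(T_h\tilde g)+\mathcal EZ_{-h}(T_{-h}\tilde g)\ge2\mathcal ES'-o(1)-O(\beta h^2).$$

Each term on the left is at most $\mathcal ES'$, so each equals $\mathcal ES'-o(1)$. Lemma 1, with $u(g)=\varsigma g$, now gives $\|\mathcal ET_h\tilde g-\mathcal E\tilde g\|\to0$. Hence $b=\mathcal E\tilde g$ satisfies $\|b\circ\tau_h-b\|\to0$.

Let $J\subset(0,1)$ be a compact interval. Choosing $\chi$ constant on $J$, we see that $b(\cdot+yh)-b\to0$ in $L^2(J)$ for every $y$. So, for fixed $k$, the function $b$ is asymptotically equal in $L^2(J)$ to its moving average over windows of length $kh$. As $\int_0^1B=0$, the integral of $\hat g$ over a regular piece is $o(h)$. The two pieces cut by the ends of a window contribute $O(1/k)$ to the average, and the irregular pieces have total length $o(1)$. Thus $\limsup\int_Jb^2\le C/k^2$.

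Since $k$ and $J$ are arbitrary and $b$ is bounded, $\|b\|\to0$. By (i), $\|\hat g\|$ stays bounded away from 0 in probability. So the ratio in the theorem tends to 0.

(v) *The case $\beta h^2\to\infty$.* For an interval $I$ with midpoint $x$ and length $\ell$, let $E(I)$ be the minimum of $\int_I(m-l)^2p$ over affine $l$. Rescaling $I$ to $[-\frac12,\frac12]$ shows that $E(I)/\ell^5$ and $\ell^{-1}\int_I\rho$ are even $C^2$ functions of $\ell$, with derivatives continuous in $(x,\ell)$. Hence, uniformly and with a continuous function $\xi$,

$$E(I)=c_*\Big(\int_I\rho\Big)^5\{1+\xi(x)\ell^2+o(\ell^2)\}.$$

For $g\in\mathcal G$, define $\Delta\ge0$ by

$$\Delta^2=h^{-1}\sum(z_j-1)^2+h^{-2}\int(g^1)^2p.$$

Then $\sum|z_j-1|\le\Delta$. With $\bar\xi=\int\xi/\rho$, the expansion of $E$ gives

$$h^{-4}\sum E(I_j)=c_*h\sum z_j^5+c_*h^2\{\bar\xi+o(1)+O(h\Delta)\}.$$

By orthogonality and (26),

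$$\int g^2p\ge c_*(1+\bar\xi h^2)+h^2(c\Delta^2-o(1)).\tag{31}$$

Next we find a network which attains this bound. Minimize $\sum E(I_j)$ over all partitions. Stationarity implies that the two best affine fits adjoining a knot have equal squared errors there. As $m$ is strictly convex, both lie below $m$ at the knot. So the fit is continuous, as observed by Stone (1961). Comparison with the partition $z_j=1$ shows that its scaled error $g_0$ satisfies

$$\int g_0^2p\le c_*(1+\bar\xi h^2)+o(h^2).\tag{32}$$

For this nonrandom network, the left-hand side of (29) is $-\beta\int g_0^2p+O_P(1)$ by Chebyshev's inequality.

It remains to show that

$$\sup_{g\in\mathcal G}\ \frac{|\int\varsigma g\,dW|}{1+\Delta}=O_P(1).\tag{33}$$

If $z_j\ge\frac12$, then $\sup_{I_j}|g^1|^2\le Ch^{-1}\int_{I_j}(g^1)^2p$. Otherwise $\sup_{I_j}|g^1|\le C|z_j-1|$. So $\sum_j\sup_{I_j}|g^1|\le C\Delta$, and (22) gives $\mathrm{TV}(g-aB(\phi))\le C(1+\Delta)$. Integration by parts takes care of this part of $g$.

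For the part $aB(\phi)$, write $\phi=\phi_0-\psi$ with $\phi_0(x)=h^{-1}\int_0^x\rho$. Then $\psi(0)=0$, $\mathrm{TV}(\psi)\le\Delta+C$ and $\sup|\psi|\le\Delta+Ch$. The functions $\psi$ with $\psi(0)=0$ and $\mathrm{TV}(\psi)\le k$ have $L^2$-entropy at most $Ck/\eta$ at radius $\eta$, and $B$ is bounded and Lipschitz. By Dudley's bound, the supremum of $|\int\varsigma aB(\phi_0-\psi)\,dW|$ over these functions has mean at most $C\sqrt k$. Dividing by $k$ and summing over $k=1,2,4,\dots$ proves (33).

Now compare $\hat g$ with $g_0$. By (29) and (31) - (33),

$$\beta h^2(c\hat\Delta^2-o(1))\le O_P(1)(1+\hat\Delta).$$

Hence $\hat\Delta\to0$ in probability, and by (22), $\|\hat g-aB(\phi_0)\|\to0$ in probability. The function $aB(\phi_0)$ is nonrandom, its norm is bounded away from 0, and $\hat g$ is bounded on $\Omega$. So the ratio in the theorem tends to 1. ■

## References

[1] Adlam, B. and Pennington, J. (2020). Understanding double descent requires a fine-grained bias-variance decomposition. Adv. Neural Inf. Process. Syst. **33**.

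[2] Aizenman, M. and Wehr, J. (1990). Rounding effects of quenched randomness on first-order phase transitions. Comm. Math. Phys. **130**, 489-528.

[3] Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. J. Mach. Learn. Res. **18**(19), 1-53.

[4] Ballarin, G., Gonon, L. and Grigoryeva, L. (2026). Statistical inference with ill-conditioned random weight neural network sieves. arXiv:2611.26410.

[5] Barron, A.R. (1994). Approximation and estimation bounds for artificial neural networks. Machine Learning **14**, 115-133.

[6] Barrow, D.L. and Smith, P.W. (1978). Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. Quart. Appl. Math. **36**, 293-304.

[7] Bourgain, J. and Lindenstrauss, J. (1988). Distribution of points on spheres and approximation by zonotopes. Israel J. Math. **64**, 25-31.

[8] Bühlmann, P. and Yu, B. (2002). Analyzing bagging. Ann. Statist. **30**, 927-961.

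[9] Chen, X. and White, H. (1999). Improved rates and asymptotic normality for nonparametric neural network estimators. IEEE Trans. Inform. Theory **45**, 682-691.

[10] Dai, F. and Xu, Y. (2013). Approximation Theory and Harmonic Analysis on Spheres and Balls. Springer, New York.

[11] Dario, P., Harel, M. and Peled, R. (2021). Quantitative disorder effects in low-dimensional spin systems. arXiv:2101.01711.

[12] Franke, J. and Neumann, M.H. (2000). Bootstrapping neural networks. Neural Computation **12**, 1929-1949. Preprint 1998.

[13] Geman, S., Bienenstock, E. and Doursat, R. (1992). Neural networks and the bias/variance dilemma. Neural Computation **4**, 1-58.

[14] Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. Ann. Math. Statist. **19**, 293-325.

[15] Imry, Y. and Ma, S.-K. (1975). Random-field instability of the ordered state of continuous symmetry. Phys. Rev. Lett. **35**, 1399-1401.

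[16] Larkin, A.I. (1970). Effect of inhomogeneities on the structure of the mixed state of superconductors. Sov. Phys. JETP **31**, 784-786.

[17] Politis, D.N. and Romano, J.P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. Ann. Statist. **22**, 2031-2050.

[18] Scott, D.W. (1985). Averaged shifted histograms: effective nonparametric density estimators in several dimensions. Ann. Statist. **13**, 1024-1040.

[19] Siegel, J.W. (2023). Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

[20] Siegel, J.W. and Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. Found. Comput. Math. **24**, 481-537.

[21] Stone, C.J. and Huang, J.Z. (2002). Free knot splines in concave extended linear modeling. J. Statist. Plann. Inference **108**, 219-253.

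[22] Stone, H. (1961). Approximation of curves by line segments. Math. Comp. **15**, 40-47.

[23] van der Vaart, A.W. and Wellner, J.A. (1996). Weak Convergence and Empirical Processes. Springer, New York.

[24] White, H. (1989). Some asymptotic results for learning in single hidden-layer feedforward network models. J. Amer. Statist. Assoc. **84**, 1003-1013.

[25] Yang, Y. and Zhou, D.-X. (2024). Nonparametric regression using over-parameterized shallow ReLU neural networks. J. Mach. Learn. Res. **25**. arXiv:2306.08321.

[26] Zhou, S., Shen, X. and Wolfe, D.A. (1998). Local asymptotics for regression splines and confidence regions. Ann. Statist. **26**, 1760-1782.
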